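# Graph Propagation and Unlearning at Any Depth: Fast-Forwarding Random Walks in Fully Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping propagated features up to date is the main cost of certified graph unlearning. Existing local methods slow down polynomially with the propagation depth $L$, or with the inverse teleportation probability of Personalized PageRank.

We show that this dependence can be removed. We maintain an arbitrary weighted undirected graph under oblivious edge insertions and deletions. Given a node and any $L\le\mathrm{poly}(n)$, we sample the endpoint of an $L$-step random walk within total variation distance $\varepsilon$. Updates and queries take amortized time $n^{o(1)}$ for every $\varepsilon\ge n^{-o(1)}$, with no assumption on degrees, expansion or mixing time. This gives entrywise estimates of every Generalized PageRank embedding, with the filter and features chosen at query time. It also gives certified unlearning at any depth, for strongly convex models and for arbitrary networks trained on sampled propagation.

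## 1 Introduction

Many graph neural networks smooth the node features with a filter $\sum_{\ell\le L}c_\ell\mathbf P^\ell$ and learn from the result. Certified graph unlearning asks that, after data is removed, the released model be distributed almost like a retrained one (Guo et al., 2020; Chien et al., 2022). Yi and Wei (2025) found that on large graphs nearly all of the cost lies in propagating the features again. Their method, ScaleGUN, repairs approximate embeddings locally, at a stated amortized cost of $O(L^2d)$ per edge and signal, where $d$ is the average degree.

**Motivations.** This cost is small only for shallow propagation. Diffusion-based models use long walks (Gasteiger et al., 2019), and on a mesh a walk needs about $r^2$ steps to travel distance $r$. Other local methods have the same limitation. Simulating a walk takes $L$ steps, and the recent dynamic Personalized PageRank (PPR) bound of Banihashem et al. (2026) is $O(1/(\alpha^2\varepsilon))$ for teleportation probability $\alpha$.

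Dynamic Schur complements avoid a dependence on depth, but the known results have other limits. The best fully dynamic bound we know for effective resistances is $n^{2/3+o(1)}$ (Chen et al., 2020). A recent preprint reaches $n^{o(1)}$ for insertions and leaves deletions open (arXiv:2612.24247). Moreover, these results control energies, which do not determine where a walk ends.

**Contributions.** We ask: *must the cost of maintaining graph propagation grow with its depth?* For undirected graphs, it need not.

- **Fast-forwarding walks in dynamic graphs.** We sample the endpoint of a walk of any polynomial length, and process insertions and deletions, in $n^{o(1)}$ amortized time (Theorem 3.1).
- **One structure for all filters and features.** The same bound holds for entrywise estimates of Generalized PageRank (GPR) embeddings, including PPR and heat kernels (Corollary 3.2).
- **Certified unlearning at any depth.** We certify against retraining with exact propagation. For learners that sample their propagation, no convexity is needed (Theorems 4.1 and 4.2).

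## 2 Preliminaries

**Notation.** The input is an undirected graph on $n$ nodes, with a self-loop at each node and weights in $[n^{-C},n^C]$ for a constant $C$. Its adjacency matrix is $\mathbf A$, its degrees are $d(u)$, and $\mathbf P=\mathbf D^{-1}\mathbf A$. The features are $\mathbf X\in[-1,1]^{n\times F}$. For $n^{-C}\le\varepsilon\le1/2$, write

$$\Gamma(\varepsilon)=\exp\Big(O\Big(\sqrt{\log n\cdot\log(\varepsilon^{-1}\log n)}\Big)\Big).$$

This absorbs factors $\mathrm{poly}(\varepsilon^{-1}\log n)$, and it is $n^{o(1)}$ when $\varepsilon\ge n^{-o(1)}$. Real arithmetic, exponentials and uniform random reals have unit cost. An operation sequence is *oblivious* if it is independent of the data structure's randomness. It is revealed online.

**Certified removal.** Let $\mathcal A$ be a learner and $\mathcal D'$ the dataset after a removal. A mechanism with output $\theta^-$ is $(\varepsilon_0,\delta)$-certified if
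$$\Pr[\theta^-\in E]\le e^{\varepsilon_0}\Pr[\mathcal A(\mathcal D')\in E]+\delta$$
for all events $E$, and the same holds with the two outputs exchanged (Guo et al., 2020).

**Networks and exit laws.** A *network* $G$ is a loopless undirected multigraph with conductances $w_e>0$ and a *sink* $\partial$. Every edge at the sink carries a *tag*. The *exit law* $\pi_G(u,\cdot)$ is the law of the tag on the edge through which a walk from $u\ne\partial$ first enters $\partial$. The outcome is $\bot$ if $u$ is not connected to $\partial$. We write $R_G(a,b)$ for effective resistance, and $R_G(e)$ for that between the ends of $e$.

**Schur complements.** Let $T\ni\partial$ be a set of *terminals*. An *excursion* $\gamma=(v_0,e_1,\dots,e_\ell,v_\ell)$ is a walk between distinct terminals with no terminal in its interior. Its weight is
$$w(\gamma)=\prod_i w_{e_i}\Big/\prod_{0<i<\ell}d(v_i).$$
Its *type* is its unordered pair of ends, together with the tag of its sink edge if it has one. The network $\mathrm{SC}(G,T)$ has one edge per type, with conductance half the total weight of the oriented excursions of that type.

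Its walk is the walk on $G$ observed on $T$, with consecutive repetitions removed, so it preserves exit laws from terminals. It is the usual Schur complement and also preserves their effective resistances (see Durfee et al., 2019). We use Foster's bound $\sum_ew_eR_G(e)\le|V(G)|$.

**Matrix Chernoff bound** (Tropp, 2012). Suppose independent $n'\times n'$ matrices satisfy $0\preceq Y_i\preceq\beta I$ and $\sum_i\mathbb EY_i=I$. Then $\frac12I\preceq\sum_iY_i\preceq2I$, except with probability $2n'e^{-1/(8\beta)}$. Subdividing and passing to the limit extends this to Poisson sums plus a deterministic positive semidefinite term.

## 3 Fast-Forwarded Propagation

**Theorem 3.1 (Walks of any length).** There is a data structure supporting edge insertions, edge deletions and queries $\mathrm{Walk}(u,L)$ for $0\le L\le n^C$. On a graph with $m$ initial edges, any oblivious sequence of $n_{\rm op}$ operations takes total time
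$$(n+m+n_{\rm op})\,\Gamma(\varepsilon),$$
including preprocessing. The law of each answer is within total variation distance $\varepsilon$ of $\mathbf P^L(u,\cdot)$.

*Remark.* The law is taken over all of the structure's randomness, and different answers may be correlated. Independent samples come from independent copies. Queries to copy $i$ may depend on answers of copies $1,\dots,i-1$, since they remain oblivious to copy $i$.

Consider a GPR embedding $\mathbf Z=\sum_{\ell\le n^C}c_\ell\mathbf P^\ell\mathbf X$ with $\|c\|_1\le1$. We assume that $\|c\|_1$ is known, and that an index $\ell$ can be drawn with probability proportional to $|c_\ell|$, along with its sign, in polylogarithmic time.

**Corollary 3.2 (Entrywise embeddings).** Given $u$ and $c$ at query time, row $u$ of $\mathbf Z$ can be estimated within $\varepsilon$ in every coordinate, with probability $1-\delta$. The amortized time is $\Gamma(\varepsilon)\log(2F/\delta)$ per edge update, and at most $F$ times that per query. Changing a feature only requires overwriting it.

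*Proof.* Keep $O(\varepsilon^{-2}\log(2F/\delta))$ copies of accuracy $\varepsilon/4$. For each, draw $\ell$ and $v=\mathrm{Walk}(u,\ell)$, and form $\|c\|_1\mathrm{sign}(c_\ell)\mathbf X_v$. These vectors are independent and bounded, with bias at most $\varepsilon/2$ per coordinate. Apply Hoeffding's inequality to their average. ∎

Symmetric normalization is covered by $(\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2})^\ell=\mathbf D^{1/2}\mathbf P^\ell\mathbf D^{-1/2}$. The error for a signal $\mathbf x$ at $u$ is then $\varepsilon\sqrt{d(u)}\,\|\mathbf D^{-1/2}\mathbf x\|_\infty$.

### 3.1 From walks to exit laws

A walk of geometric length is an exit problem, and a chain of such walks has concentrated length. The next lemma shows that, up to parity, the remaining error in the length is harmless.

**Lemma 3.3.** There is $r=O(\log n)$ such that for all $u$ and all integers $j\ge4r^2$ and $j'\ge0$,
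$$\|\mathbf P^{2j}(u,\cdot)-\mathbf P^{2j'}(u,\cdot)\|_{\rm TV}\le2\varepsilon+32r^2|j-j'|/j.$$

A *stream* starts from the empty network and consists of edge insertions, edge deletions and queries at vertices. From now on, $M$ is a large global size bound and $\tilde O$ hides powers of $\log M$. The abbreviation *whp* means with probability $1-M^{-c}$, for any desired constant $c$.

**Theorem 3.4 (Exit sampling).** Let $1/M\le\varepsilon\le1/2$. An oblivious stream of at most $m\le M$ operations, with conductances in $[1/M,M]$, can be processed online in time
$$m\exp\Big(O\Big(\sqrt{\log M\cdot\log(\varepsilon^{-1}\log M)}\Big)\Big).$$
The law of each answer is within total variation distance $\varepsilon$ of the current exit law from the queried vertex.

### 3.2 Shrinking a dynamic network

Theorem 3.4 follows by recursion from the next statement. The essential point is that the number of changes per operation in (b) does not depend on the shrinkage factor $k$.

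**Proposition 3.5 (One phase).** Let $M^{-2}\le\eta\le1/2$, $\log M\le k\le N$, $m=kN\le2M$ and $\log W=O(\log^2M)$. Suppose a network $G_0$ with at most $m$ edges undergoes at most $N$ oblivious operations, giving networks $G_t$ with conductances in $[1/W,W]$. One can maintain networks $H_t$ online such that:

- (a) If operation $t$ queries $u$, then $\mathbb E|\pi_{H_t}(u,A)-\pi_{G_t}(u,A)|\le\eta$ for every set $A$ of tags.
- (b) Whp, building $H_0$ and making all later changes takes $\tilde O(N/\eta^2)$ edge insertions and deletions.
- (c) Whp, the total time is $m\cdot\mathrm{poly}(k/\eta)$.
- (d) The conductances of $H_t$ lie in $[1/W',W']$, where $W'=WM^{20}$.

**Analytical challenges.** As in Durfee et al. (2019), the edges of $H_t$ are random excursions, which are shortened as new terminals appear. Three difficulties arise.

First, deletions raise effective resistances, so sampling rates must rise during the phase. We detect this using distances in auxiliary graphs that only lose edges. A backward scan through time bounds the total increase.

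Second, one new terminal could cut many sampled excursions. We prevent this by promoting heavily used vertices to terminals in advance. The promotions are driven by a separate pilot sample, so they do not bias $H_t$.

Third, spectral approximation does not preserve exit laws. Take a unit-weight $n$-clique in which every vertex has a differently tagged sink edge of conductance $n^{-2}$. Replacing these by one sink edge of conductance $n^{-1}$ changes the Laplacian by a factor $1\pm o(1)$, but turns an almost uniform exit law into a point mass. We therefore use the independence of the sampling as well.

**Lemma 3.6 (Stability of exit laws).** Let $S$ be a network of size $M^{O(1)}$ whose total conductance times its largest finite effective resistance is at most $\exp(\tilde O(1))$. Form $H$ by giving its edges independent conductances $W_e$ with means $w_e$. Suppose each $W_e$ is either constant or the sum of the points of a finite Poisson process on $(0,\beta/R_S(e)]$. Then for all $u$ and $A$,
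$$\mathbb E|\pi_H(u,A)-\pi_S(u,A)|\le\tilde O(\sqrt\beta)+M^{-10}.$$

Appendix B gives the construction, and Appendix C gives the proofs.

## 4 Certifiable Unlearning Mechanism

We consider an oblivious sequence of feature, edge and node removals. A node removal is carried out by removing its edges. Costs are amortized as in Theorem 3.1.

### 4.1 Arbitrary architectures

Call a learner *$s$-sampling* if it accesses the edges only through degrees and at most $s$ exact draws from distributions $\mathbf P^L(u,\cdot)$ with $L\le n^C$. It may choose $u$ and $L$ adaptively, and may read features and labels freely. An example is minibatch training of a nonlinear network whose layers aggregate over sampled diffusion endpoints.

**Theorem 4.1.** Let $\delta/s\ge n^{-C}$. Every $s$-sampling learner has a mechanism that is $(0,\delta)$-certified after each request. It takes amortized time $s\,\Gamma(\delta/s)$ per request and removed edge, plus the learner's own computation excluding its walks.

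### 4.2 Strongly convex models on exact embeddings

Let $\Theta\subset\mathbb R^F$ be a ball. Suppose the loss $l(\theta;z,y)$ is differentiable and $\mu$-strongly convex in $\theta$. Suppose also that $\nabla_\theta l$ has norm at most $c_0$ and is $c_0$-Lipschitz in $z\in[-1,1]^F$. Let $\theta^\star$ minimize the average loss over all training nodes, using the exact embeddings $\mathbf Z$. The learner outputs $\theta^\star+\mathcal N(0,\sigma^2I)$.

**Theorem 4.2.** Let $\varepsilon_0,\delta\in(0,1)$. If $F$, $\log(1/\delta)$ and $c_0/(\mu\sigma\varepsilon_0)$ are at most $n^{o(1)}$, this learner has an $(\varepsilon_0,\delta)$-certified mechanism using $n^{o(1)}$ amortized time and gradient evaluations per request and removed edge.

In particular, $\delta$ may be any inverse polynomial.

## 5 Conclusion

Propagation of any polynomial depth can be maintained on any undirected graph in subpolynomial amortized time, accurately enough to certify unlearning.

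The result is asymptotic. Its overhead is large, and local methods remain preferable for small $L$. The certificates concern each released model, not the internal state. Worst-case time per operation and requests that adapt to earlier answers remain open for this problem.

## A Other Related Works

**Dynamic propagation and walks.** The push methods of Zhang et al. (2016) and Zheng et al. (2022) underlie ScaleGUN. Durfee et al. (2019) maintain Laplacian solutions with energy-norm error, in $\tilde O(n^{11/12}\varepsilon^{-5})$ time on bounded-degree graphs. Peng et al. (2026) treat dynamic walk quantities on expanders and a class of directed graphs. Biswas et al. (2022) study local access to long walks in static graphs.

**Origins of the techniques.** Random terminals, truncated walks and their event-driven simulation come from Durfee et al. (2019), and their recursive use from Chen et al. (2020). A hierarchy whose changes per update are independent of the shrinkage was obtained for insertions in arXiv:2612.24247.

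Resistance sampling is due to Spielman and Srivastava (2011). Bounding resistances through distances in subsamples follows Kapralov and Panigrahy (2012), and least-rank labels follow Cohen (1997). Lemma C.2 uses the forward–backward martingale method (Lyons and Zheng, 1988; Naor et al., 2006). Lemma C.4 combines the greedy spanner (Althöfer et al., 1993) with the sampling argument of Karger et al. (1995).

The promotion rule adapts online set cover (Alon et al., 2003). Inequality (4) is a localization estimate in the spirit of Schild et al. (2018). Lemma 3.3 uses the polynomial argument of Ehlich and Zeller (1964).

## B Details of the Propagation Framework

This appendix describes the algorithm of Proposition 3.5.

**Terminals.** Let $V$ consist of $\partial$ and the non-isolated vertices of $G_0$, so $|V|\le2m+1$. Split $G_t$ into its surviving original edges $B_t$ and its inserted edges $I_t$. Put $R_t=R_{B_t}$.

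Let $X_0$ contain $\partial$, and each other vertex of $V$ independently with probability $1/k$. Let $X_t$ also contain all vertices named in the first $t$ operations. At time $t$, the terminal set $T$ always contains $X_t$. Hence a non-terminal has the same incident edges in $G_0$, $B_t$ and $G_t$.

**Probes.** For a *scale* $\lambda\in2^{\mathbb Z}$, put $q_e=e^{-\lambda/w_e}$. A *probe* has a *root*, which is an orientation $(x,y)$ of an edge $e$ of $G_0$, a backward arm from $x$, and a forward arm from $y$.

The arms are independent walks in $G_0$, stopped at $X_0$. An attempt to cross an edge $f$ succeeds with probability $q_f^2$ on the backward arm and $q_f$ on the forward arm. On failure, the arm dies where it stands. The measure $\nu_\lambda$ on probes gives each root the mass
$$w_eq_e(1-q_e)/\lambda\le q_e\le1.$$
Let $\Lambda$ be the set of scales in $[1/(WM^{10}),WM^{10}]$, and let $\nu=\sum_{\lambda\in\Lambda}\nu_\lambda$.

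For each arm we store its distinct vertices in order of first visit. If it reaches $\partial$, we also store the tag of its last edge, or that of the root if it starts at $\partial$. A probe is *short* if its two lists have total length at most $K=\lceil C_1k\log M\rceil$, for a large constant $C_1$.

Let $\omega[T]$ be the set of vertices of the probe $\omega$ after each arm is cut at its first terminal, which is kept. Let $\omega^\circ[T]=\omega[T]\setminus T$. Both sets shrink as $T$ grows.

A probe is *live* at time $t$ if its root is in $B_t$. It is *active* in the state $(t,T)$ if it is live and its arms first meet $T$ at two distinct vertices, its *ends*. An active probe traces an excursion and so has a type. When cut at $X_t$, the live probes have exactly the measure of probes generated in $B_t$.

**Three samples.** Given $X_0$, draw the following independent Poisson processes.

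1. *Witness samples.* For each $\lambda\in\Lambda$ and each $\sigma\in\Sigma=\{2^{-1},\dots,2^{-\lceil\log_2k\rceil}\}$, draw $J=\Theta(\log M)$ samples of intensity $\sigma\nu_\lambda$.
2. *Pilot sample.* Its intensity is $K\nu$.
3. *Output sample.* Its intensity is $\rho\nu$, where $\rho=\eta^{-2}(\log M)^{C_2}$ for a large constant $C_2$. Each of its probes gets a uniform mark $\xi(\omega)\in[0,1]$.

**Labels.** Each witness sample defines a graph $Z_t$ on $V$. Two vertices are adjacent if both lie in $\omega[X_t]$ for some live probe $\omega$ of the sample. This graph only loses edges.

For each sample, rank the vertices in an independent random order. The *$j$-label* of $x$ is the least rank within distance $j$ of $x$ in $Z_t$. We maintain these labels for $j\le h$, where
$$h_0=2\lceil\log_2|V|\rceil,\qquad h=(2\lceil\log_{4/3}|V|\rceil+1)h_0.$$
Two vertices *match* if their $j$-labels agree for some $j\le h$. They are *$(\lambda,\sigma)$-close* if they match in more than half of the $J$ samples for $(\lambda,\sigma)$. Let $s_t^\lambda(a,b)$ be the least $\sigma$ for which $a$ and $b$ are close at time $t$, or $1$ if there is none.

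**Histories and rates.** A *history* is a sequence of events starting from the state $(0,X_0)$. An event either *advances* $t$ and adds the new $X_t$ to $T$, or *promotes* one vertex of $V$ into $T$. The input sequence is fixed, so there are at most $(|V|+1)^\ell$ histories of length $\ell$.

The *rate* $p(\omega)$ of a probe of scale $\lambda$ is the largest value of $s_t^\lambda$ at its ends, over all states so far in which it was active. It is $0$ if there is no such state. Rates never decrease. They are determined, for every possible probe, by the history and the labels.

**Promotion rule.** Each pilot probe has a registered rate $\hat p(\omega)$, initially $0$. Each vertex has a load $y(x)$, initially $0$, and a weight $\phi(x)$, initially $1/|V|$. Let $D$ be a sufficiently large power of $\log M$. At the start and after each advance, repeat the following while some pilot probe has $\hat p(\omega)<p(\omega)$.

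1. Put $\Delta=(p(\omega)-\hat p(\omega))/K$, and set $\hat p(\omega)=p(\omega)$.
2. For each $x\in\omega^\circ[T]$, add $\Delta$ to $y(x)$ and multiply $\phi(x)$ by $1+\Delta/D$. If $\phi(x)$ increased by $\iota$, toss a coin for $x$ with heads probability $1-e^{-\iota}$.
3. Promote the vertices that received heads, updating the rates.

Let $T_t$ and $p_t$ be the terminals and rates when this loop ends at time $t$.

**Output.** The network $H_t$ contains $I_t$. For each output probe that is active in $(t,T_t)$ and has $\xi(\omega)\le p_t(\omega)$, it also contains an edge of that probe's type, with conductance
$$\frac{\lambda}{2\rho\,p_t(\omega)}.$$

## C Proofs of Theoretical Results

### C.1 Proof of Lemma 3.3

Fix a set $A$ of nodes. The operator $\mathbf P^2$ is self-adjoint on $\ell^2(d)$, with spectrum in $[0,1]$. So for integers $x\ge1$,
$$\mathbf P^{2x}(u,A)=f(x):=\sum_ia_ie^{-xy_i},\qquad y_i\ge0.$$
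By Cauchy–Schwarz, $\sum_i|a_i|\le(\sum_vd(v)/d(u))^{1/2}\le n^{O(1)}$.

Let $b=\lfloor j/4\rfloor$ and $I=[j-b,j+b]$. Let $g$ be the degree-$r$ Taylor polynomial of $f$ at $j$. On $I$,
$$|f-g|\le\sum_i|a_i|e^{-3jy_i/4}\frac{(jy_i/4)^{r+1}}{(r+1)!}\le3^{-(r+1)}\sum_i|a_i|\le\varepsilon$$
for a suitable $r=O(\log n)$. Hence $|g|\le2$ at the integers of $I$.

Markov's polynomial inequality gives $\|g'\|_I\le r^2\|g\|_I/b\le\|g\|_I$. Every point of $I$ is within $1/2$ of an integer of $I$, so $\|g\|_I\le2+\|g\|_I/2$. Thus $\|g\|_I\le4$ and $\|g'\|_I\le32r^2/j$. This proves the claim for $j'\in I$. For other $j'$, the claimed bound exceeds $1$. ∎

### C.2 Proof of Theorem 3.1

For each power of two $1\le\tau\le n^C$, build a network on the vertices $(v,0)$, $(v,1)$ and $\partial$. Join $(v,0)$ to $(v',1)$ with conductance $\mathbf A_{vv'}$. Join $(v,0)$ to $\partial$ with conductance $d(v)/\tau$ and tag $v$. An input update changes $O(1)$ edges.

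The exit law from $(u,0)$ is $\mathbb E\,\mathbf P^{2Y}(u,\cdot)$, where $Y$ is geometric with mean $\tau$ and variance at most $2\tau^2$. Let $s=\lceil4r^4/\varepsilon^2\rceil$. On each network, run $2s$ independent copies of Theorem 3.4, with accuracy $\varepsilon/(2s)$ and $M=n^{O(1)}$.

To answer $\mathrm{Walk}(u,L)$, first take one step directly if $L$ is odd. Put $j=\lfloor L/2\rfloor$. If $j<s$, simulate the remaining steps, each in $O(\log n)$ time using a search tree of neighbors.

Otherwise, choose $\tau$ with $s\le j/\tau<2s$ and run $\lfloor j/\tau\rfloor$ stages. Stage $i$ queries copy $i$ at $(v,0)$, where $v$ is the current node, and moves to the returned tag. It stays put on $\bot$.

The stream of copy $i$ is independent of that copy's randomness. So the stages can be replaced by exact ones at a total variation cost of $\varepsilon$. Exact stages take $2j'$ steps, where $j'$ is a sum of independent geometric variables that is independent of the walk. Moreover,
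$$\mathbb E|j'-j|\le\tau+2\tau\sqrt s\le3j/\sqrt s.$$
Lemma 3.3 bounds the total error by $O(\varepsilon)$, and we rescale $\varepsilon$.

There are $\mathrm{poly}(\varepsilon^{-1}\log n)$ copies, a factor that $\Gamma$ absorbs. Finally, restart whenever the number of operations since the last restart reaches $n$ plus the number of edges at that restart. Every stream then has a known length bound, and each restart is charged to the preceding operations. ∎

### C.3 Proof of Theorem 3.4

Put $\eta=\varepsilon/(4\log_2M)$. Choose $\Phi=\tilde O(\eta^{-2})$, with $\Phi\ge\log M$, so that the changes in Proposition 3.5(b) and the queries of a phase number at most $\Phi N$. Let
$$a=\big\lceil e^{\sqrt{\ln M\ln\Phi}}\big\rceil,\qquad k=\lceil2a\Phi\rceil.$$

If $m\le k^2$, answer each query exactly by solving a linear system, in time $\mathrm{poly}(k)$. Otherwise, split the stream into at most $k$ phases of $N=\lceil m/k\rceil$ operations. In each phase, run Proposition 3.5 from the current network. Pass the changes of $H_t$ and the queries to a fresh recursive instance with length bound $\Phi N$. If a phase would exceed its bound on time or changes, abandon it and answer its remaining queries with $\bot$.

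Since $\Phi N\le m/a$, the depth is at most $\sqrt{\ln M/\ln\Phi}+1$. By (d), $\log W=O(\log^2M)$ at every level. The sum of the length bounds grows by a factor of at most $2\Phi$ per level, and each unit of length costs $\mathrm{poly}(k)$. The total time is therefore $m\exp(O(\sqrt{\ln M\ln\Phi}))$.

Each emitted stream is independent of the randomness of the instance that receives it. Conditioning on that stream and using (a), each level adds at most $\eta+M^{-10}$ to the total variation error of a query. The sum is at most $\varepsilon$. ∎

### C.4 Proof of Lemma 3.6

We may restrict to the component of $\partial$, and assume that $\beta\log M$ is below a small constant. Let $\mathbf L$ be the Laplacian with the sink's row and column removed. For $e=ab$, put $\chi_e=\mathbf 1_a-\mathbf 1_b$, where $\mathbf 1_\partial=0$. Then $R(e)=\chi_e^\top\mathbf L^{-1}\chi_e$.

Let $x(a)=\pi(a,A)$ and $\nabla_ex=x(a)-x(b)$. On a sink edge, the value of $x$ at $\partial$ is the indicator that the edge's tag lies in $A$. Let $g=\mathbf L^{-1}\mathbf 1_u\ge0$, with $g(\partial)=0$, and let $\bar g_e=\max\{g(a),g(b)\}$.

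**Deterministic estimates.** The vector $x$ solves $\sum_ew_e\chi_e\nabla_ex=0$. If the conductances change by $\delta_e$, the new solution satisfies $\mathbf L(x'-x)=-\sum_e\delta_e\chi_e\nabla_ex'$. Hence
$$x'(u)-x(u)=-\sum_e\delta_e\,\nabla_eg\,\nabla_ex'.\tag{1}$$
If only $e$ changes, the same equation gives $\nabla_ex'=\nabla_ex/(1+\delta_eR(e))$.

By symmetry, $\nabla_eg$ is the voltage between $u$ and $\partial$ under a unit current from $a$ to $b$. The maximum principle gives
$$|\nabla_eg|\le\min\{R(e),\bar g_e\}.\tag{2}$$

The walk from $u$ crosses $e$ from $a$ an expected $w_eg(a)$ times. Along this walk, $x$ is a martingale with values in $[0,1]$. Its expected quadratic variation is at most $1$, so
$$\sum_ew_e\bar g_e(\nabla_ex)^2\le1.\tag{3}$$

Put $y_0=1/\sum_ew_e$, and consider $\sum_ew_e(\nabla_eg)^2/\bar g_e$ over the edges with $\bar g_e>0$. Edges with $\bar g_e<y_0$ contribute at most $1$. For any other edge, $|\nabla_eg|/\bar g_e$ is at most the integral of $1/\max(y,y_0)$ between the values of $g$ at its ends.

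For almost every $y\in(0,g(u))$, the edges that straddle level $y$ carry total current $\sum w_e|\nabla_eg|=1$. So the other edges contribute at most $1+\ln^+(g(u)/y_0)$. With (3) and Cauchy–Schwarz,
$$\sum_ew_e|\nabla_eg|\,|\nabla_ex|\le\sqrt{2+\ln^+(g(u)/y_0)}.\tag{4}$$

**Replacing one edge at a time.** Replace each $w_e$ by $W_e$, in uniformly random order. Call an intermediate network *good* if its matrix lies between $\frac12\mathbf L$ and $2\mathbf L$. By the matrix Chernoff bound, all of them are good except with probability $M^{-10}$.

In a good network, resistances are at most twice those of $S$. Comparing traces shows that its total conductance is at most four times that of $S$. So the right side of (4) is $\tilde O(1)$.

Consider a step between good networks. Let $\delta=W_e-w_e$, and take $x$, $g$ and $R$ in the network before the step. The new matrix is at least a quarter of the old one, so $1+\delta R(e)\ge1/4$. By (1), $x(u)$ changes by
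$$-\delta\,\nabla_eg\,\nabla_ex+\mathrm{err},\qquad|\mathrm{err}|\le8\delta^2R_S(e)\,|\nabla_eg\,\nabla_ex|.\tag{5}$$

Now condition on a past in which all networks were good, with $i$ edges remaining. The next edge is uniform among these, and they still have conductances $w_e$. Given the edge, $\mathbb E\delta=0$ and $\mathbb E\delta^2\le\beta w_e/R_S(e)$.

The first term in (5) therefore has mean zero. By (2) and (3), its second moment is at most $2\beta/i$. By (4), the bound on $|\mathrm{err}|$ has mean $\tilde O(\beta)/i$.

Sum these terms, stopping at the first network that is not good. The first terms form a martingale with second moment $O(\beta\log M)$. The error bounds have total mean $\tilde O(\beta)$. If some network is not good, the difference of exit probabilities is still at most $1$. The lemma follows. ∎

### C.5 Proof of Proposition 3.5

An arm visits $i$ distinct vertices outside $X_0$ with probability at most $(1-1/k)^i$, averaged over $X_0$. By Markov's inequality, whp over $X_0$ the probes that are not short have $\nu$-mass at most $M^{-c}$. Also $|X_0|=O(N)$ whp. Fix such an $X_0$. Then whp all sampled probes are short, and there are $\tilde O((K+\rho)m)$ of them.

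Call an active probe with scale $\lambda$ and ends $a,b$ *regular* if $\lambda R_t(a,b)\le30\ln M$.

**Lemma C.1 (Probes represent the Schur complement).** Fix a state $(t,T)$ and let $S=\mathrm{SC}(B_t,T)$. Define $S'$ by
$$w_{S'}(e)=\sum_{\lambda\in\Lambda}\frac\lambda2\,\nu_\lambda\{\text{regular probes of type }e\}.$$
Then $w_{S'}\le w_S$ and $\sum_e(w_S(e)-w_{S'}(e))R_t(e)\le M^{-7}$. The active probes that are not regular have $\nu$-mass at most $M^{-25}$.

*Proof.* Take an oriented excursion $\gamma$ of $B_t$ with ends $a,b$. Put $|\gamma|=\sum_i1/w_{e_i}\ge R_t(a,b)$. The probes tracing $\gamma$ with their root at position $i$ have mass
$$\frac{w(\gamma)}\lambda\,e^{-\lambda|\gamma|}(1-q_{e_i})\prod_{j<i}q_{e_j}.$$
The sum over $i$ is $w(\gamma)(e^{-\lambda|\gamma|}-e^{-2\lambda|\gamma|})/\lambda$. Multiplying by $\lambda/2$ and summing over all $\lambda\in2^{\mathbb Z}$ gives $w(\gamma)/2$. So all scales together represent $S$ exactly.

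By the same telescoping, scales with $\lambda R_t(a,b)>30\ln M$ carry at most an $M^{-30}$ fraction of this weight. They include all scales above $\Lambda$, because $R_t(a,b)\ge1/(mW)$. By Foster's bound, they contribute at most $|V|M^{-30}$ to the stated sum.

Finite resistances are at most $mW$, and each $\nu_\lambda$ has mass at most $2m$. So the scales below $\Lambda$ contribute at most $2m^2M^{-10}$.

Finally, the root mass times the survival probabilities along $\gamma$ is at most $e^{-\lambda|\gamma|}$. Hence the irregular probes have mass at most $2mM^{-30}$ per scale. ∎

For $z:V\to\mathbb R$, let $\mathcal E_t(z)=\sum_{ab\in B_t}w_{ab}(z(a)-z(b))^2$. Let $\mathrm{osc}_\omega(z)$ be the maximum minus the minimum of $z$ on $\omega[X_t]$.

**Lemma C.2 (Oscillation along probes).** $\displaystyle\int_{\rm live}\mathrm{osc}_\omega(z)^2\,d\nu_\lambda\le500\,\mathcal E_t(z)/\lambda$.

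*Proof.* Extend the arms to walks in $B_t$ that stop only by dying. This can only increase the oscillation. Consider one kind of arm, with success probabilities $\tilde q_f\in\{q_f,q_f^2\}$. Put $\kappa(x)=\sum_{f\ni x}w_f(1-\tilde q_f)$. The arms starting at $x$ have mass at most $\kappa(x)/\lambda$.

Let $\mathbb M$ be the measure on these walks with starting mass $\kappa$. A path $(x_0,f_1,\dots,x_\zeta)$ that dies at $x_\zeta$ has mass
$$\kappa(x_0)\kappa(x_\zeta)\prod_jw_{f_j}\tilde q_{f_j}\Big/\prod_{j=0}^\zeta d(x_j).$$
So $\mathbb M$ is invariant under reversal. Reversing the prefixes that end at $x$ shows that the $\mathbb M$-integral of the number of visits to $x$ is $d(x)$. The sum of the squared increments of $z$ therefore has integral at most $2\mathcal E_t(z)$.

Put $x_{-1}=x_0$ and $x_{\zeta+1}=x_\zeta$. Let $\psi(x)$ be the mean increment of $z$ from $x$, counting death as increment zero. For $0\le j\le\zeta$, define
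$$U_j=z(x_{j+1})-z(x_j)-\psi(x_j),\qquad U'_j=z(x_{j-1})-z(x_j)-\psi(x_j).$$
The $U_j$ are martingale differences, and so are the $U'_j$ in reverse order. Telescoping gives
$$2(z(x_i)-z(x_0))=\sum_{j\le i}U_j-\sum_{j\le i}U'_j-(z(x_{i+1})-z(x_i)).$$

By Doob's inequality, the maxima over $i$ of the three terms have $L^2(\mathbb M)$ norms at most $2$, $4$ and $1$ times $\sqrt{2\mathcal E_t(z)}$. Hence $\max_i|z(x_i)-z(x_0)|$ has norm at most $5\sqrt{\mathcal E_t(z)}$.

The squared increment across the root has $\nu_\lambda$-integral at most $2\mathcal E_t(z)/\lambda$. Combining the two arms and the root gives the constant $(10+\sqrt2+10)^2<500$. ∎

**Lemma C.3 (Labels).** Whp the following hold for all $t,\lambda,\sigma,a,b$.

1. If $a,b$ are $(\lambda,\sigma)$-close, then $\lambda R_t(a,b)\le10^4h\sigma$.
2. If $a,b$ are within distance $h_0$ in all $J$ graphs for $(\lambda,\sigma)$, they are close.
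3. Every label changes $O(\log M)$ times.

*Proof.* (1) Suppose $\lambda R_t(a,b)>10^4h\sigma$. Choose $z$ with $z(a)-z(b)=1$ and $\mathcal E_t(z)=1/R_t(a,b)$, which is $0$ if $a$ and $b$ are disconnected.

A match implies that a chain of at most $2h$ distinct live probes joins $a$ to $b$. Then $\sum_\omega\mathrm{osc}_\omega(z)^2\ge1/(2h)$. By Lemma C.2 and Markov's inequality, this has probability at most $1/10$ in each sample. Apply a Chernoff bound over the $J$ samples.

(2) Condition on the graphs, which are independent of the ranks. Let $O_i$ be the ball of radius $2ih_0$ around $a$. Some $i\le\log_{4/3}|V|$ has $|O_{i+1}|\le\frac43|O_i|$. The balls of radius $(2i+1)h_0$ around $a$ and $b$ both contain $O_i$ and lie in $O_{i+1}$. They share their least rank with probability at least $3/4$. Apply a Chernoff bound again.

(3) For a fixed center and radius, the balls shrink over time. List their vertices in reverse order of departure. Every label is then a prefix minimum of a random ordering. The number of prefix minima is a sum of independent indicators with mean $O(\log M)$.

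In each part, a union bound over polynomially many cases finishes the proof. ∎

**Lemma C.4 (Total rate).** Whp, simultaneously for every $\ell$ and every history of length $\ell$,
$$\frac1K\sum_{\omega\in\rm pilot}p(\omega)=\tilde O(N+\ell).$$

*Proof.* Fix a history and one witness sample, with parameters $(\lambda,\sigma)$. Call a pilot probe of scale $\lambda$ *far* if, in some state where it is active, its ends are at distance more than $h_0$ in the current $Z_t$.

Condition on the union of this witness sample and the pilot probes of scale $\lambda$. Each member is independently a witness with probability $\vartheta=\sigma/(\sigma+K)$.

Scan the states from last to first, building a graph $Q$ that is initially empty. In each state, examine in turn the active members that are not yet flagged. If the ends of one are at distance more than $h_0$ in $Q$, flag it and reveal whether it is a witness. If it is, add the edge between its ends to $Q$.

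An edge added in state $(t',T')$ belongs to $Z_t$ for every $t\le t'$. Indeed, its probe is live at time $t$, and $\omega[T']\subseteq\omega[X_t]$. Thus $Q\subseteq Z_t$ while a state at time $t$ is scanned, and every far probe gets flagged.

The graph $Q$ has no cycle of length at most $h_0+1$. It therefore has no subgraph of minimum degree $3$, and so has at most twice as many edges as vertices. Its vertices are terminals, so it has $O(N+\ell)$ edges.

Each flag adds an edge with conditional probability $\vartheta$. Hence the number of flags is $O((N+\ell)\vartheta^{-1}\log M)$, except with probability $M^{-c(N+\ell)}$. This is small enough for a union bound over all histories and witness samples.

By Lemma C.3(2), a pilot probe with $p(\omega)>\sigma$ is far for one of the $J$ samples. So there are $\tilde O((N+\ell)K/\sigma)$ such probes. Finally,
$$p(\omega)\le\frac1k+\sum_{\sigma\in\Sigma}\sigma\,\mathbf 1\{p(\omega)>\sigma\},$$
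and the pilot has $\tilde O(Km)=\tilde O(KkN)$ probes. Summing proves the lemma. ∎

**Lemma C.5 (Few promotions and small loads).** Whp the algorithm promotes $O(N)$ vertices, and every load is $\tilde O(1)$.

*Proof.* Condition on the samples and ranks. For a fixed set $U$ of vertices, the quantity
$$\mathbf 1\{\text{no heads in }U\}\cdot\exp(\text{total increase of }\phi\text{ on }U)$$
is a nonnegative martingale over the tosses. Each set $\omega^\circ[T]$ is a union of two prefixes of arms, so the pilot has only polynomially many such sets. By the maximal inequality, whp each has weight at most $\Psi=O(\log M)$ as long as it has received no heads.

At the start of a registration, $\omega^\circ[T]$ contains no terminal and so has received no heads. The registration therefore increases the total weight by at most $\Psi\Delta/D$.

Likewise, $2^{\#\rm heads}\exp(-\text{total increase of }\phi)$ is a supermartingale. So whp the number $z$ of heads is always at most twice the total increase plus $\Psi$. The history has length at most $N+z$, so Lemma C.4 gives $\sum\Delta=\tilde O(N+z)$. For $D$ large enough,
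$$z\le\frac{2\Psi}D\,\tilde O(N+z)+\Psi\le\frac{N+z}2+\Psi.$$
Thus $z=O(N)$.

At all times $\phi(x)\ge2^{y(x)/D}/|V|$. Just before the last increase of $y(x)$, we have $\phi(x)\le\Psi$. Hence $y(x)\le D\log_2(\Psi|V|)+1$. ∎

For a complete history, define the *cost* of a probe by
$$\mathrm{cost}(\omega)=p_{\rm final}(\omega)+\sum_{t\ge1}p_{t-1}(\omega)\,\mathbf 1\{\omega^\circ[T_{t-1}]\cap T_t\ne\emptyset\}.\tag{6}$$
Here $T_t$ and $p_t$ are the values in the last state at time $t$. Each nonzero indicator shrinks $\omega^\circ$, so a short probe has cost at most $K+1$.

**Lemma C.6 (Cost of a fresh sample).** Whp the realized history satisfies $\int_{\rm short}\mathrm{cost}\,d\nu=\tilde O(N)$.

*Proof.* First consider a pilot probe $\omega$, and a vertex $x$ in the intersection in (6). This vertex belonged to $\omega^\circ$ at every registration of $\omega$ up to time $t-1$. So $\omega$ contributed at least $p_{t-1}(\omega)/K$ to $y(x)$. Each pair $(\omega,x)$ arises for only one $t$. By Lemmas C.4 and C.5,
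$$\frac1K\sum_{\omega\in\rm pilot}\mathrm{cost}(\omega)\le\tilde O(N)+\sum_{x\in T_{\rm final}\cap V}y(x)=\tilde O(N).$$

Now condition only on the witness samples and ranks. For a fixed history, the cost is a fixed function. Let $\mathcal I$ be its $\nu$-integral over the short probes. By the Chernoff bound for Poisson sums, the short pilot probes have total cost below $K\mathcal I/2$ with probability at most $e^{-\mathcal I/16}$.

There are $M^{O(N)}$ histories of length $O(N)$. So whp each of them satisfies
$$\mathcal I\le\frac2K\sum_{\omega\in\rm pilot}\mathrm{cost}(\omega)+O(N\log M).$$
By Lemma C.5, this includes the realized history. ∎

**Accuracy (a).** Condition on everything except the output sample, and assume Lemma C.3. This fixes the history and the rate function. Take $S$ and $S'$ from Lemma C.1 for the state $(t,T_t)$. The network $S\cup I_t$ has the same exit law from $u$ as $G_t$.

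Since $\chi_e\chi_e^\top\preceq R_t(e)\mathbf L_S$, Lemma C.1 gives $\mathbf L_{S'}\succeq(1-M^{-7})\mathbf L_S$. By (1) and (2), replacing $S$ by $S'$ changes the exit probability by at most $M^{-7}$.

Except with probability $\rho M^{-25}\le M^{-20}$, no active output probe is irregular, so we may discard the irregular ones. The regular probes of distinct types form independent Poisson processes. Their total conductances have means $w_{S'}(e)$.

A regular probe satisfies $\lambda R_t(e)=\tilde O(p_t(\omega))$. This follows from Lemma C.3(1) if $s_t^\lambda<1$ at its ends, and from regularity otherwise. Since $R_{S'\cup I_t}\le2R_t$, Lemma 3.6 applies to $S'\cup I_t$ with $\beta=\tilde O(1/\rho)$. For $C_2$ large enough, the total expected error is at most $\eta$.

**Number of changes (b).** The networks $I_t$ account for at most $N$ changes. The edge of an output probe changes only when its rate changes, its root is deleted, or the indicator in (6) is $1$. A rate changes $O(\log k)$ times. So the probe causes at most
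$$O(\log k)\,\mathbf 1\{\xi\le p_{\rm final}\}+2\sum_t\mathbf 1\{\xi\le p_{t-1}\}\,\mathbf 1\{\omega^\circ[T_{t-1}]\cap T_t\ne\emptyset\}$$
changes, which is $O(K)$ for a short probe.

The output sample is independent of the history. By Lemma C.6, the sum over its short probes has mean $\tilde O(\rho N)$. A Chernoff bound gives $\tilde O(\rho N+K)=\tilde O(N/\eta^2)$ whp.

**Time (c).** Generate an arm one new vertex at a time. Given its visited set $U$, a linear system of size $|U|\le K$ gives the probability of dying at each vertex of $U$, and of leaving $U$ from it. To choose the outgoing edge, use prefix sums over that vertex's edges sorted by neighbor, skipping at most $K$ blocks. After $\tilde O(m)$ preprocessing, each probe is sampled exactly in time $\mathrm{poly}(K)$.

Store each $Z_t$ as a multigraph with at most $K^2$ edges per probe. For each $x$ and $j$, keep a heap of the $(j-1)$-labels of $x$ and its neighbors. After an advance, process the changes in increasing order of $j$. By Lemma C.3(3), this takes total time $\tilde O(mK^2)$.

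Index all probes by their vertices and roots. A probe needs attention only when one of its vertices becomes a terminal or changes a label, or when its root is deleted. This happens $\tilde O(K)$ times. A pilot probe is registered $O(\log k)$ times. The total time is $m\cdot\mathrm{poly}(k/\eta)$.

**Conductances (d).** This follows from $\lambda\in\Lambda$, $1\le\rho\le M^5$ and $1/(2k)\le p_t\le1$ for active probes. ∎

### C.6 Proof of Theorem 4.1

Maintain $s$ independent copies of Theorem 3.1 with accuracy $\delta/s$. After a request, run the learner with fresh coins, serving its $i$-th draw from copy $i$.

The operation sequence of copy $i$ depends only on the requests, the learner's coins and copies $1,\dots,i-1$. Conditional on all of these, its answer in the current run is within $\delta/s$ of an exact draw. Coupling the draws one at a time shows that the output is within total variation distance $\delta$ of $\mathcal A(\mathcal D')$. ∎

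### C.7 Proof of Theorem 4.2

Put $r_0=\sigma\varepsilon_0/(2\sqrt{\ln(2.5/\delta)})$. Two Gaussians with covariance $\sigma^2I$ and means at most $r_0$ apart are $(\varepsilon_0,\delta/2)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1).

After a request, draw $n^{o(1)}$ fresh uniform training nodes. Estimate their embeddings by Corollary 3.2, with Euclidean error at most $\mu r_0/(4c_0)$. Let $\hat{\mathcal L}$ be the resulting average loss, and let $\mathcal L$ be the exact one. By Hoeffding's inequality and the Lipschitz assumption, the sample sizes can be chosen so that, with probability $1-\delta/6$,
$$\|\nabla\hat{\mathcal L}(\theta^\star)-\nabla\mathcal L(\theta^\star)\|\le\mu r_0/2.$$

Let $\hat\theta$ minimize $\hat{\mathcal L}$ over $\Theta$. Strong convexity and the two optimality conditions give
$$\mu\|\hat\theta-\theta^\star\|^2\le\big\langle\nabla\hat{\mathcal L}(\theta^\star)-\nabla\mathcal L(\theta^\star),\,\theta^\star-\hat\theta\big\rangle.$$
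Hence $\|\hat\theta-\theta^\star\|\le r_0/2$. Projected gradient descent finds a point within $r_0/2$ of $\hat\theta$ in $\mathrm{poly}(1+c_0/(\mu r_0))=n^{o(1)}$ iterations.

Release this point plus fresh Gaussian noise. The failure event adds at most $e^{\varepsilon_0}\delta/6<\delta/2$ to either certification inequality. ∎
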